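# Learning Intersections of Any Number of Halfspaces through the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $\epsilon$, an intersection of halfspaces whose hyperplanes pass through the mean of an unknown logconcave distribution in $\mathbf R^n$ can be learned to error $\epsilon$ in time polynomial in $n$. The bound depends neither on the number $k$ of halfspaces nor on the dimension $l$ spanned by their normals, and it extends to the agnostic model. Vempala's algorithm for this problem takes time $(nkl/\epsilon)^{O(l)}$. The main step is a dimension-free reverse isoperimetric inequality: under any isotropic logconcave distribution, a convex cone with apex at the mean and mass at least $\epsilon$ has boundary measure at most $\mathrm{poly}(1/\epsilon)$.

Key words and phrases: convex cones, logconcave distributions, boundary measure, agnostic learning

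## 1. Introduction

Suppose that points in $\mathbf R^n$ are drawn from an unknown logconcave distribution and labeled by an intersection of $k$ halfspaces, each bounded by a hyperplane through the mean. Following work of Baum [1990] and Blum and Kannan [1997], Vempala [2010] showed how to learn such a concept in time $(nkl/\epsilon)^{O(l)}$, where $l$ is the dimension of the polar of the positive region. He proposed $l$ as the parameter that governs the problem and asked for a better dependence on $k$. We ask whether, for hyperplanes through the mean, either parameter is needed at all.

Later results for general logconcave distributions also depend on one of these parameters. Klivans and Meka [2013] learn any function of a constant number of halfspaces in polynomial time for constant $\epsilon$. Klivans et al. [2026] and Diakonikolas et al. [2026] treat concepts of low intrinsic dimension. For polynomially many halfspaces, the algorithm of Patel and Vempala [2026] takes time $2^{\tilde O(\sqrt n)}$. If the hyperplanes are arbitrary, some dependence on $k$ or $l$ is unavoidable, since convex sets require $2^{\Omega(\sqrt n)}$ examples even under a Gaussian [Klivans et al. 2008].

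We consider all cones
$$P=\{x:\ w\cdot(x-a)\le 0\ \text{ for all } w\in\mathcal N\},$$
where $\mathcal N$ is any nonempty set of unit vectors, possibly infinite. For $R\ge1$, call $P$ an *$R$-cone* if its apex $a$ is within distance $R$ of the mean, in coordinates that make the distribution isotropic. Hyperplanes through the mean give a $1$-cone. We prove the following, with no dependence on $k$ or $l$:

- The mass near the boundary of $P$ has a bound independent of $n$.
- $P$ is close to a decision tree of halfspaces whose depth is independent of $n$.
- $P$ can be learned in polynomial time to any fixed accuracy, even with label noise.

The main obstacle is the first claim. Moving $k$ hyperplanes by $t$ changes the mass by at most $kt$, and this union bound is tight in general. For example, under the uniform distribution on $[-\sqrt3,\sqrt3]^n$, the orthant $\{x: x_i\le\sqrt3(1-2/n)\ \forall i\}$ has mass about $1/e$. Moving its facets by $2\sqrt3/n$ raises its mass to $1$. So the proof has to use the position of the apex.

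Like Vempala, we work with the polar. A bounded piece of the polar need not have a small cover. However, its *nearest point to a random example* is usually close to one of a bounded number of vectors (Theorem 6). This lets us peel the normals into a few groups, each of whose hyperplanes are far from a set of substantial mass. The Minkowski average of those sets is then far from all the hyperplanes at once.

Our results are as follows. Throughout, $0<\epsilon\le1/2$, and $C,c$ denote positive absolute constants.

**THEOREM 1.** *Suppose examples $(x,y)\in\mathbf R^n\times\{\pm1\}$, $n\ge2$, come from a distribution whose $x$-marginal is logconcave. Let $\mathrm{opt}$ be the infimum of the error over all $R$-cones. With probability at least $1-\delta$, the algorithm of Section 2 finds a hypothesis of error at most $\mathrm{opt}+\epsilon$. Its time and sample complexity are at most*
$$n^{\Delta}\,\mathrm{poly}(\log(2/\delta)),\qquad \Delta=\exp\exp\exp\big((R/\epsilon)^C\big).$$
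*If running time is ignored, $O_{R,\epsilon}(n+\log(1/\delta))$ examples suffice.*

For $t>0$, let $P_t=\{x: w\cdot(x-a)\le t\ \text{ for all } w\in\mathcal N\}$. This set contains every point within distance $t$ of $P$.

**THEOREM 2.** *Let $\mu$ be isotropic and logconcave, and let $P$ be an $R$-cone. If $\mu(P_t)\ge\epsilon$, then*
$$\mu(P_t\setminus P)\le (R/\epsilon)^C\,t .$$

The orthant above shows that a polynomial dependence on $R$ is necessary. Taking $\epsilon=\min\{1/2,\mu(P_t\setminus P)\}$ gives, for $X\sim\mu$ and any number of unit vectors $w_i$,
$$\Pr\big(0<\max_i w_i\cdot X\le t\big)\le 2t^{c}.$$

**THEOREM 3.** *Under any logconcave distribution, every $R$-cone agrees, outside a set of mass $\epsilon$, with a decision tree of halfspaces of depth at most $\exp((R/\epsilon)^C)$.*

The Gaussian case was known, with better bounds. Klivans et al. [2008] bounded the Gaussian surface area of cones at the origin by a constant and deduced that polynomial regression learns them. De et al. [2024] approximated such sets by intersections of boundedly many halfspaces, and Nadimpalli [2026] sharpened their sparsification theorem. Vempala [2010] remarked that it was unclear whether the approach of Klivans et al. extends to logconcave distributions. Theorem 1 shows that, for his concept class and fixed accuracy, it does. To our knowledge, no subexponential bound was previously known for general logconcave distributions when $k$ and $l$ are unrestricted.

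Our dependence on $\epsilon$ is large, and Vempala's algorithm remains faster when $l$ is small. For unrestricted $k$, at least an exponential dependence on $1/\epsilon$ is necessary (Proposition 1).

### 1.1. Preliminaries

We write $B_n$ for the unit ball, $\pi_U$ for orthogonal projection to a subspace $U$, and $h_W(x)=\sup_{w\in W}w\cdot x$. A distribution is *isotropic* if it has mean zero and covariance $I$. All logconcave distributions are assumed to have densities.

Theorems 1 and 3 are affinely invariant. So from now on $\mu$ is isotropic and logconcave, $X\sim\mu$, and $|a|\le R$. The $L^q(\mu)$ norm of a scalar or vector function is $\|\cdot\|_q$.

**LEMMA 1** [Prékopa 1973; Lovász and Vempala 2007]. *Let $\nu$ be logconcave.*

(a) *Its marginals, and its restrictions to convex sets of positive mass, are logconcave.*

(b) *For convex sets $S_j$ and positive weights $\theta_j$ summing to $1$, $\nu(\sum_j\theta_jS_j)\ge\prod_j\nu(S_j)^{\theta_j}$.*

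(c) *A one-dimensional marginal of variance $1$ has density at most $1$.*

(d) *A halfspace containing the mean has mass at least $1/e$.*

We use the recent resolution of the Kannan–Lovász–Simonovits conjecture, which builds on work of Song and Zhang. We state it in its affinely invariant form.

**THEOREM 4** [Bizeul et al. 2026, Theorem 1.1]. *There is an absolute constant $C_P\ge1$ such that, for every logconcave $\nu$ with covariance $A$ and every locally Lipschitz $g\in L^2(\nu)$,*
$$\mathrm{Var}_\nu(g)\le C_P\,\mathsf E_\nu(\nabla g^TA\nabla g).$$

In particular, for isotropic logconcave $Y$ and any symmetric matrix $F$,
$$\mathrm{Var}(Y^TFY)\le4C_P\|F\|_{HS}^2. \tag{1}$$

**THEOREM 5** [Klivans and Meka 2013, Theorem 3.1]. *Under any logconcave distribution, a Boolean function of $m\ge3$ halfspaces is within $L^1$ distance $\epsilon$ of a polynomial of degree $\exp\big((\log((\log m)/\epsilon))^{O(m)}/\epsilon^4\big)$.*

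We also use Sudakov's inequality [Ledoux and Talagrand 1991]. For a standard Gaussian vector $G$, a bounded set $W$ is covered by $\exp(C(\mathsf Eh_W(G)/\gamma)^2)$ balls of radius $\gamma$ centered in $W$.

Finally, for a compact convex $W\subseteq B_n$ and $0<\lambda\le1$, define the Moreau envelope
$$\varphi_{W,\lambda}(x)=\max_{w\in W}\Big(w\cdot(x-a)-\frac\lambda2|w|^2\Big).$$
The maximizer $p(x)$ is the point of $W$ nearest to $(x-a)/\lambda$. It equals $\nabla\varphi_{W,\lambda}(x)$ and is $(1/\lambda)$-Lipschitz. By the definition and by first-order optimality,
$$h_W(x-a)-\lambda/2\le\varphi_{W,\lambda}(x)\le h_W(x-a), \tag{2}$$
$$(x-a)\cdot(w-p(x))\le\lambda\,p(x)\cdot(w-p(x))\quad\text{for all }w\in W. \tag{3}$$

## 2. The Algorithm

The algorithm is the $L^1$ polynomial regression of Kalai et al. [2008]. Our contribution is its analysis. The degree $\Delta_0$ is fixed in Section 3.4.

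> **Regression**
>
> 1. **Fit.** Draw $\mathrm{poly}(n^{\Delta_0}/\epsilon)$ examples. By linear programming, find a polynomial $g$ of degree at most $\Delta_0$ minimizing $\sum_i|g(x_i)-y_i|$.
> 2. **Threshold.** Choose $\theta$ so that $\mathrm{sign}(g-\theta)$ makes the fewest mistakes on the sample.
> 3. **Validate.** Repeat $O(\epsilon^{-1}\log(2/\delta))$ times, and output the hypothesis that does best on a fresh sample.

Kalai et al. show that if every concept in a class is within $L^1$ distance $\epsilon$ of a polynomial of degree $\Delta_0$, then the output has error $\mathrm{opt}+O(\epsilon)$ with probability at least $1-\delta$. The running time is $\mathrm{poly}(n^{\Delta_0}/\epsilon,\log(2/\delta))$.

## 3. Analysis

We first cover the nearest-point map $p$. We then use the cover twice, to bound the mass near the boundary and to build the decision tree.

### 3.1. Covering the Nearest Points

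**THEOREM 6.** *Let $W\subseteq B_n$ be compact and convex, with $\mathsf Eh_W(X)\le J$ and $J\ge1$. Let $\lambda,\eta\in(0,1]$ and $p=\nabla\varphi_{W,\lambda}$. There is a set $Z\subseteq B_n$ with*
$$\log|Z|\le C\big(J^{12}\lambda^{-4}+\eta^{-8}\big),\qquad \mathsf E\,\mathrm{dist}(p(X),Z)^2\le\eta^2 .$$

The set $W$ itself may have no such cover. For the cube, $W=\mathrm{conv}\{e_1,\dots,e_n\}$ satisfies the hypothesis with $J=\sqrt3$.

Call $\mu=e^{-V}dx$ *regular* if $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha,\beta>0$. It suffices to prove the theorem for regular $\mu$. Indeed, every isotropic logconcave measure is a weak limit of regular isotropic ones [Bizeul et al. 2026, Section 2]. Along such a sequence $\mathsf Eh_W$ converges, by uniform integrability, and the sets $Z$ have a convergent subsequence. We assume regularity for the rest of this subsection.

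The proof alternates between two steps. A subspace of small dimension gives a small cover, and a small cover gives a subspace of much smaller dimension.

The first step needs the next lemma. For $U=\mathbf R^n$ it is due to Bizeul and Klartag [2025]; see also Bizeul [2026]. We adapt their use of stochastic localization [Eldan 2013] so that the loss depends only on $\dim U$.

**LEMMA 2.** *If $G$ is a standard Gaussian vector in a subspace $U$ of dimension $D\ge1$, then*
$$\mathsf Eh_W(G)\le CJ\sqrt{\log(2D)}.$$

*Proof.* Let $b_s$ be a standard Brownian motion in $U$. Let $\mu_s$ have density $F_s(x)\propto\exp(\theta_s\cdot x-x^TQ_sx/2)$ with respect to $\mu$. Write $m_s$ and $A_s$ for its mean and covariance, and put $L_s=A_s^{-1}\pi_U$. Starting from zero, the parameters solve
$$d\theta_s=L_s\,db_s+L_sL_s^Tm_s\,ds,\qquad dQ_s=L_sL_s^T\,ds .$$
The coefficients are smooth functions of $(\theta,Q)$. We stop at the first time $\tau$ at which $\|A_s-I\|_{op}=1/2$. Itô's formula gives
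$$dF_s(x)=F_s(x)\,(x-m_s)\cdot L_s\,db_s,\qquad dm_s=db_s,\qquad dA_s=T_s(L_s\,db_s)-\pi_U\,ds,$$
where
$$T_s(v)=\int\big(v\cdot(x-m_s)\big)(x-m_s)(x-m_s)^Td\mu_s .$$
Thus $m_s=b_s$, and the solution does not explode before $\tau$.

Each $F_{s\wedge\tau}(x)$ is a nonnegative local martingale, so its mean is at most $1$. Since $\int F_{s\wedge\tau}\,d\mu=1$, its mean equals $1$ for almost every $x$. Jensen's inequality now gives
$$\mathsf Eh_W(b_{s\wedge\tau})\le\mathsf E\int h_W\,d\mu_{s\wedge\tau}=\mathsf Eh_W(X)\le J. \tag{4}$$

We next show that $\tau$ is not too small. Before time $\tau$, (1) and Cauchy–Schwarz give $\|T_s(v)\|_{HS}\le C|v|$. Take an orthonormal basis $u_j$ of $U$, and put $K_j=T_s(L_su_j)$ and $S=\sum_jK_j^2$. Then $\mathrm{tr}\,S\le CD$. By symmetry of the third moments, $v^TSv=\|T_s(v)L_s\|_{HS}^2\le C|v|^2$. Let $q$ be the least even integer exceeding $2\log(2D)$. The two bounds imply $(\mathrm{tr}\,S^{q/2})^{2/q}\le C$.

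Consider the martingale $N_s=A_s-I+s\pi_U$, stopped at $\tau$. The drift of $\mathrm{tr}\,N^q$ is
$$\frac q2\sum_j\sum_{i=0}^{q-2}\mathrm{tr}(N^iK_jN^{q-2-i}K_j)\le\frac{q^2}2\mathrm{tr}(N^{q-2}S)\le Cq^2(\mathrm{tr}\,N^q)^{1-2/q}.$$
The first inequality is AM–GM in an eigenbasis of $N$, and the second is Hölder's. Taking expectations and integrating gives $(\mathsf E\,\mathrm{tr}\,N_s^q)^{2/q}\le Cqs$.

If $\tau<s\le1/4$, then $\|N_s\|_{op}\ge1/4$. Hence $\Pr(\tau<s)\le1/2$ for $s=c/\log(2D)$. By subadditivity of $h_W$, (4) and the strong Markov property,
$$\sqrt s\,\mathsf Eh_W(G)=\mathsf Eh_W(b_s)\le J+\mathsf Eh_W(b_s-b_{s\wedge\tau})\le J+\tfrac12\sqrt s\,\mathsf Eh_W(G).\qquad\square$$

The second step uses the diffusion associated with the moment map of Cordero-Erausquin and Klartag [2015]. Identity (5) below is due to Fathi [2019].

**LEMMA 3.** *There is a self-adjoint operator $H\succeq0$ on $L^2(\mu)$ such that*

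(a) $\|e^{-sH}g\|_2\le\|g\|_{1+e^{-s}}$ *for all $s\ge0$ and $g\in L^2(\mu)$;*

(b) $\sum_{i=1}^n\|H^{1/2}p_i\|_2^2\le J/\lambda$.

*Proof.* We use three known results. Let $\nabla u$ be the Brenier map from $e^{-V_1}dx$ to $e^{-V_2}dx$.

- If $\nabla^2V_1\preceq\beta_1I$ and $\nabla^2V_2\succeq\alpha_2I$, then $\nabla u$ is $\sqrt{\beta_1/\alpha_2}$-Lipschitz [Caffarelli 2000].
- If the data are smooth and $V_2$ is convex, then $\mathbf R^n$ with metric $\nabla^2u$ and measure $e^{-V_1}dx$ has Bakry–Émery tensor at least $\frac12\nabla^2V_1$ [Kolesnikov 2014, Theorem 4.3].
- On a complete weighted manifold whose Bakry–Émery tensor is at least half the metric, the heat semigroup satisfies (a) [Bakry and Émery 1985].

We first construct a moment map with two-sided Hessian bounds. Let $\mathcal C$ be the set of functions $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $I/\beta\preceq\nabla^2\psi\preceq I/\alpha$ in the weak sense. It is convex, and compact under locally uniform convergence.

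For $\psi\in\mathcal C$, let $\nabla u$ be the Brenier map from the probability measure $\sigma_\psi\propto e^{-\psi}$ to $\mu$. Caffarelli's theorem, applied to this map and to its inverse, gives $I/\beta\preceq\nabla^2u\preceq I/\alpha$. If $y_0$ minimizes $u$, then $u(\cdot+y_0)-u(y_0)$ lies in $\mathcal C$. This self-map of $\mathcal C$ is continuous, by compactness and uniqueness of Brenier maps. So it has a fixed point $\psi$, by the Schauder–Tychonoff theorem.

At the fixed point, since $\mu$ has mean zero,
$$\int\nabla\psi(y-y_0)\,d\sigma_\psi=0=\int\nabla\psi(y)\,d\sigma_\psi .$$
Strong convexity forces $y_0=0$, so $\nabla\psi$ maps $\sigma_\psi$ to $\mu$. Interior regularity for the Monge–Ampère equation shows that $\psi$ is smooth.

The metric $\nabla^2\psi$ is complete, being comparable to the Euclidean one. With the measure $\sigma_\psi$, its Bakry–Émery tensor is at least $\frac12\nabla^2\psi$. Let $e^{-sH}$ be its heat semigroup, transported to $L^2(\mu)$ by $\nabla\psi$. This gives (a).

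Put $\Gamma=\nabla^2\psi\circ(\nabla\psi)^{-1}$. For Lipschitz $g$, we have $\|H^{1/2}g\|_2^2=\mathsf E(\nabla g^T\Gamma\nabla g)$. Integration by parts against $e^{-\psi}$ gives
$$\mathsf E\,X\cdot p(X)=\mathsf E\,\mathrm{tr}(\Gamma\,\nabla p). \tag{5}$$
Almost everywhere, $\nabla p$ is symmetric and $0\preceq\nabla p\preceq I/\lambda$. Therefore
$$\sum_i\|H^{1/2}p_i\|_2^2=\mathsf E\,\mathrm{tr}\big(\Gamma(\nabla p)^2\big)\le\frac1\lambda\mathsf E\,X\cdot p(X)\le\frac1\lambda\mathsf Eh_W(X).\qquad\square$$

Let $\mathrm{err}(M)$ be the minimum of $\|\mathrm{dist}(p,Z)\|_2$ over sets $Z\subseteq B_n$ with $|Z|\le e^M$. The next argument is a relative of the trace bound that Arora et al. [2010] used for small-set expanders.

**LEMMA 4.** *For $M\ge2$ and $0<\gamma<1$, there is a subspace $U$ of dimension $D\ge1$ with*
$$\log(2D)\le\frac{CJ\log M}{\lambda\gamma^2},\qquad\|p-\pi_Up\|_2\le\mathrm{err}(M)+2\gamma .$$

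*Proof.* Round $p$ to the nearest point of an optimal $Z$, obtaining $\tilde p$. Let $S_j$ be the level sets of $\tilde p$ of positive mass, and let $Q$ be conditional expectation with respect to this partition. Lemma 3(a) with $s=\log M$ gives
$$\|e^{-sH}Q\|_{HS}^2=\sum_j\frac{\|e^{-sH}1_{S_j}\|_2^2}{\mu(S_j)}\le\sum_j\mu(S_j)^{1-2/M}\le|Z|^{2/M}\le e^2 .$$

Put $\Lambda=J/(\lambda\gamma^2)$, and let $\Pi$ be the spectral projection of $H$ for $[0,\Lambda]$. It acts on vector functions coordinatewise. Then $\|\Pi Q\|_{HS}\le eM^\Lambda$. By Lemma 3(b), $\|p-\Pi p\|_2\le\gamma$.

The map $u\mapsto u\cdot\Pi\tilde p=\Pi Q(u\cdot\tilde p)$, from $\mathbf R^n$ to $L^2(\mu)$, is a product of two Hilbert–Schmidt operators. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ therefore sum to at most $eM^\Lambda\|\tilde p\|_2\le eM^\Lambda$.

Let $U$ be spanned by its first $D=\min\{n,\lceil(eM^\Lambda/\gamma)^2\rceil\}$ right singular vectors. Then
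$$\|\pi_{U^\perp}\Pi\tilde p\|_2^2=\sum_{j>D}\sigma_j^2\le\gamma^2 .$$
Hence
$$\|\pi_{U^\perp}p\|_2\le\|p-\Pi p\|_2+\|\Pi(p-\tilde p)\|_2+\|\pi_{U^\perp}\Pi\tilde p\|_2\le\mathrm{err}(M)+2\gamma.\qquad\square$$

*Proof of Theorem 6.* Apply Lemma 4 with $M^2$ in place of $M$ and with $\gamma=M^{-1/8}$. By Lemma 2 and Sudakov's inequality, $\pi_UW$ has a $\gamma$-net whose size has logarithm at most
$$CJ^2\gamma^{-2}\log(2D)\le CJ^3\lambda^{-1}\sqrt M\log M .$$
This is at most $M$ once $M\ge M_0=(C'J^3/\lambda)^4$, for a sufficiently large constant $C'\ge4$. For such $M$,
$$\mathrm{err}(M)\le\mathrm{err}(M^2)+3M^{-1/8}.$$
Since $B_n$ is compact, $\mathrm{err}(M)\to0$ as $M\to\infty$. Iterating gives
$$\mathrm{err}(M)\le3\sum_{j\ge0}M^{-2^j/8}\le6M^{-1/8}.$$
Take $M=\max\{M_0,(6/\eta)^8\}$. $\square$

### 3.2. Peeling the Polar

We now prove Theorem 2. Assume $\mu(P_t)\ge\epsilon$. We may also assume $t\le\epsilon^2/4$, since otherwise the bound is trivial.

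Let $\nu$ be $\mu$ conditioned on $P_t$. It is logconcave, and its covariance is at most $I/\epsilon$. Let $W_0$ be the closed convex hull of $\mathcal N$. For $w\in W_0$, the *slack*
$$s_w(x)=t-w\cdot(x-a)$$
is nonnegative on $P_t$.

The position of the apex gives two properties of $W_0$.

First, $W_0$ has bounded width. The function $h_{W_0}(x-a)$ is $1$-Lipschitz and is at most $t$ with probability at least $\epsilon$. By Theorem 4 and Chebyshev's inequality,
$$\mathsf Eh_{W_0}(X)\le J:=R+1+\sqrt{C_P/\epsilon}. \tag{6}$$

Second, $W_0$ stays away from the origin. For $w\in\mathcal N$, the variable $s_w(X)$ has density at most $1$, so $\mathsf E(s_w(X)1_{P_t})\ge\epsilon^2/2$. The vector $v=\mathsf E((X-a)1_{P_t})$ thus satisfies $-w\cdot v\ge\epsilon^2/4$. This inequality extends to $W_0$ by convexity. Since $|v|\le2R$,
$$|w|\ge r:=\epsilon^2/(8R)\quad\text{for all }w\in W_0. \tag{7}$$

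Set
$$\lambda=\frac{\epsilon r}{16},\qquad\kappa=\frac\lambda2\sqrt{\frac\epsilon{C_P}},\qquad g=\frac{\lambda r\kappa^2}{16}.$$

**LEMMA 5.** *There is $M$ with $1\le M\le(R/\epsilon)^C$ for which the following holds. Let $W\subseteq W_0$ be nonempty, compact and convex, and let $\rho=\min_{w\in W}|w|$. There are a compact convex set $W'\subseteq W$, possibly empty, and a set $S\subseteq P_t$ such that*

(a) $|w|\ge\rho+\kappa^2/8$ *for all $w\in W'$;*

(b) $s_w(x)\ge g$ *for all $w\in W\setminus W'$ and $x\in S$;*

(c) $\nu(S)\ge e^{-M}$.

*Proof.* If the set where $\min_{w\in W}s_w\ge\lambda$ has $\nu$-mass at least $1/4$, take $S$ to be its intersection with $P_t$, and take $W'=\emptyset$.

Assume otherwise. Let $\varphi=\varphi_{W,\lambda}$ and $p=\nabla\varphi$. By (2), $\varphi\in[t-2\lambda,t]$ with $\nu$-probability at least $3/4$. Let $w_0$ be the shortest vector of $W$. We claim that
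$$\mathsf E_\nu|p-w_0|^2\ge\kappa^2. \tag{8}$$

If (8) fails, Theorem 4 gives $\mathrm{Var}_\nu(\varphi-w_0\cdot x)\le C_P\kappa^2/\epsilon=\lambda^2/4$. Then $\varphi-w_0\cdot x$ is within $\lambda$ of its mean with $\nu$-probability at least $3/4$. So $w_0\cdot x$ lies in a fixed interval of length $4\lambda$ with $\nu$-probability at least $1/2$, and hence with $\mu$-probability at least $\epsilon/2$. But (7) and Lemma 1(c) bound that probability by $4\lambda/r=\epsilon/4$. This proves (8).

As $|p-w_0|\le2$, it follows that $|p-w_0|^2\ge\kappa^2/2$ with $\nu$-probability at least $\kappa^2/8$. Minimality of $w_0$ gives $|p|^2\ge\rho^2+|p-w_0|^2$. Since $|p|+\rho\le2$,
$$\nu\big(|p|\ge\rho+\kappa^2/4\big)\ge\kappa^2/8 .$$

Put $\xi=r\kappa^2/64$. By (6), we may apply Theorem 6 with $\eta=\xi\kappa\sqrt\epsilon/4$. Markov's inequality gives $\nu(\mathrm{dist}(p,Z)>\xi)\le\kappa^2/16$. So for some $z\in Z$, the set
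$$S=\{x\in P_t:\ |p(x)|\ge\rho+\kappa^2/4,\ \ |p(x)-z|\le\xi\}$$
has $\nu(S)\ge\kappa^2/(16|Z|)$. Each of $1/J,\lambda,\kappa,\eta$ is at least $(\epsilon/R)^C$, so this gives (c).

Fix $x_0\in S$, put $u=p(x_0)/|p(x_0)|$, and define
$$W'=\{w\in W:\ w\cdot u\ge\rho+\kappa^2/8\}.$$
This set satisfies (a).

For (b), suppose that $x\in S$, $w\in W$ and $s_w(x)<g$, and write $p=p(x)$. By (3),
$$\lambda\,p\cdot(w-p)\ge(x-a)\cdot(w-p)=s_p(x)-s_w(x)>-g .$$
Therefore $w\cdot p/|p|\ge|p|-g/(\lambda r)\ge\rho+3\kappa^2/16$. Also $\big|p/|p|-u\big|\le4\xi/r=\kappa^2/16$. Hence $w\in W'$. $\square$

*Proof of Theorem 2.* Apply Lemma 5 repeatedly, starting from $W_0$. The minimum norm grows by $\kappa^2/8$ each time and cannot exceed $1$. We obtain
$$W_0\supseteq W_1\supseteq\dots\supseteq W_m=\emptyset,\qquad m\le9/\kappa^2 .$$
Each of the convex sets
$$S_j=\{x\in P_t:\ s_w(x)\ge g\ \text{ for all }w\in W_{j-1}\setminus W_j\}$$
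has $\nu$-mass at least $e^{-M}$. By Lemma 1(b), so does their average $\bar S=(S_1+\dots+S_m)/m$.

Every slack $s_w$, $w\in W_0$, is affine, is nonnegative on all the $S_j$, and is at least $g$ on one of them. So every slack is at least $g/m$ on $\bar S$.

Let $\theta=tm/g$. If $\theta<1$, then every slack is at least $t$ on $(1-\theta)P_t+\theta\bar S$, so this set lies in $P$. Lemma 1(b) gives $\nu(P)\ge e^{-\theta M}$. Thus
$$\mu(P_t\setminus P)\le1-\nu(P)\le\theta M=\frac{mM}{g}\,t\le(R/\epsilon)^Ct .$$
If $\theta\ge1$, the same bound is trivial. $\square$

### 3.3. Building the Tree

By Theorem 6, the gradient of $\varphi_{W_0,\lambda}$ nearly lies in a subspace $U$ of bounded dimension. For a Gaussian, one would now condition on $\pi_UX$. For a general logconcave distribution, conditioning can greatly increase the variance in other directions. The following procedure, used only in the analysis, repairs this as it goes. The absolute constant $K$ is fixed in the proof below.

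> **Split$(U,\eta,d)$**
>
> Start with the single cell $\mathbf R^n$. At each cell of depth less than $d$, let $A$ be the covariance of $\mu$ conditioned on the cell.
>
> 1. **Repair.** If $u^TAu>K$ for some unit vector $u$, cut the cell through its mean, orthogonally to $u$.
> 2. **Refine.** Otherwise, if $u^TAu>\eta^2$ for some unit vector $u\in U$, make the same cut with that $u$.
> 3. **Stop.** Otherwise, declare the cell a *finished* leaf.

**LEMMA 6.** *The unfinished leaves have total mass at most $32\dim U/(\eta^2d)$.*

*Proof.* Consider one cut. Let $A_\pm$ be the covariances of the two sides, and let $\mathsf E$ average over the sides according to their masses. The law of total variance gives
$$\mathsf EA_\pm=A-vv^T,\qquad (v\cdot u)^2\ge u^TAu/16, \tag{9}$$
where $vv^T$ is the covariance of the two conditional means. For the inequality, note that $|v\cdot u|$ is at least the mean absolute deviation of $u\cdot x$ in the cell. By Lemma 1(c), this is at least a quarter of its standard deviation.

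We claim that, for an absolute constant $C_1$,
$$\mathsf E\log\det A_\pm\ge\log\det A-C_1. \tag{10}$$
By affine invariance, take $A=I$. Each side has mass at least $1/e$. So its one-dimensional marginals have density at most $e$, which gives $A_\pm\succeq I/(12e^2)$. By (1) and Cauchy–Schwarz, $\|A_\pm-I\|_{HS}\le C$. Also $\mathsf E\,\mathrm{tr}(A_\pm-I)=-|v|^2\ge-1$. Applying $\log y\ge(y-1)-(y-1)^2/y$ to each eigenvalue proves (10).

Let $N_1$ and $N_2$ be the expected numbers of Repair and Refine cuts on the path of $X$. The quantity $\mathrm{tr}(\pi_UA)$ starts at $\dim U$ and is nonnegative. By (9), no cut increases it in expectation, and a Refine cut decreases it by at least $\eta^2/16$. Hence $N_2\le16\dim U/\eta^2$.

Next consider
$$\Psi(A)=\log\det\frac{KI+A}{K+1},$$
which starts at $0$. By concavity and (9), any cut decreases $\Psi$ in expectation by at least
$$v^T(KI+A)^{-1}v\ge\frac{(v\cdot u)^2}{K+u^TAu}.$$
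For a Repair cut this is at least $1/32$. On the other hand, AM–GM gives $\Psi(A)\ge(\log\det A)/(K+1)$. Averaging over the leaves and using (10),
$$-\frac{N_1}{32}\ \ge\ -\frac{C_1(N_1+N_2)}{K+1}.$$
With $K=64C_1$, this gives $N_1\le N_2$. The expected depth is thus at most $32\dim U/\eta^2$, and Markov's inequality completes the proof. $\square$

*Proof of Theorem 3.* If $\mu(P)<\epsilon$, label everything negative. Otherwise, by Theorem 2, choose $t=(\epsilon/R)^C\le\epsilon^2/4$ so that $\mu(P_t\setminus P)\le\epsilon/3$.

Let $\eta=ct\sqrt\epsilon$, with $c\le1/2$ small, and let $\varphi=\varphi_{W_0,\eta}$. By (6) and Theorem 6, the subspace $U=\mathrm{span}\,Z$ satisfies
$$\dim U\le\exp\big((R/\epsilon)^C\big),\qquad\|\pi_{U^\perp}\nabla\varphi\|_2\le\eta .$$
Run Split with $d=3+\lceil96\dim U/(\eta^2\epsilon)\rceil$. The unfinished leaves have mass at most $\epsilon/3$.

On a finished leaf,
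$$\nabla\varphi^TA\nabla\varphi\le2\eta^2+2K|\pi_{U^\perp}\nabla\varphi|^2 .$$
Let $\bar\varphi(x)$ be the mean of $\varphi$ on the leaf containing $x$. Applying Theorem 4 in each finished leaf gives
$$\mathsf E\big((\varphi-\bar\varphi)^2\,1_{\text{finished}}\big)\le2C_P(1+K)\eta^2 .$$

Label a leaf positive when $\bar\varphi\le t/2$. By (2), $\varphi\le0$ on $P$ and $\varphi\ge3t/4$ outside $P_t$. So a misclassified point lies in an unfinished leaf, or lies in $P_t\setminus P$, or has $|\varphi-\bar\varphi|\ge t/4$ in a finished leaf. For small $c$, each of these events has probability at most $\epsilon/3$. $\square$

### 3.4. Proof of Theorem 1

Let $P$ be an $R$-cone, and take the tree of depth $d\le\exp((R/\epsilon)^C)$ from Theorem 3. Each of its at most $2^d$ leaves is an intersection of at most $d$ halfspaces. Apply Theorem 5 to each positive leaf with accuracy $\epsilon2^{-d}$, and add the approximating polynomials. This shows that the label function of $P$ is within $L^1$ distance $O(\epsilon)$ of a polynomial of degree
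$$\Delta_0\le\exp\exp\exp\big((R/\epsilon)^C\big).$$
The guarantee for Regression, with $\epsilon$ scaled by a constant, gives the first claim.

Decision trees of halfspaces of depth $d$ have VC-dimension $O(nd2^d)$. Minimizing the empirical error over this class gives the second claim. $\square$

### 3.5. The Dependence on the Error

The following construction uses random caps, in the manner of the lower bound of Klivans et al. [2008].

**PROPOSITION 1.** *For sufficiently small $\epsilon$ and all $n\ge1/\epsilon$, there is a logconcave distribution in $\mathbf R^n$ under which learning cones with apex at the mean, to error $\epsilon$ with probability $1/2$, requires $2^{c/\epsilon}$ examples, even without noise.*

*Proof.* Let $(y,s)$ be uniform in $B_m\times[-1,1]$. Let $q(z)=\Pr(v\cdot e_1>z)$ for a uniform unit vector $v\in\mathbf R^m$. On $[1/2,3/4]$, $q(z)$ is within constant factors of $(1-z^2)^{m/2}/\sqrt m$. Draw $N=\lfloor1/q(1/2)\rfloor\ge2^{cm}$ independent uniform unit vectors $v_i$.

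Let $E_i$ be the set of points with $s\in[1/2,1/2+1/m]$ for which $v_j\cdot y>s$ holds exactly when $j=i$. Each $E_i$ has mass at most $1/(2mN)$.

If $s$ is in this interval and $|y|\ge1-1/m$, then $s/|y|\in[1/2,1/2+3/m]$. Hence $c\le Nq(s/|y|)\le1$, and the point lies in some $E_i$ with constant probability. So we can fix the $v_i$ so that the $E_i$ have total mass at least $c/m$. There is then a set $I$ of at least $cN$ indices whose $E_i$ each have mass at least $c/(mN)$.

For $T\subseteq I$, the cone $\{(y,s):v_i\cdot y\le s\ \forall i\in T\}$ contains $E_i$ if $i\notin T$ and misses it otherwise. A binary code of constant rate and relative distance gives $2^{cN}$ such cones at pairwise distance at least $c/m$. For a suitable $m=\Theta(1/\epsilon)$ with $m<n$, this distance exceeds $2\epsilon$. Add independent dummy coordinates to reach dimension $n$.

Given its random bits and $b$ unlabeled points, a learner has at most $2^b$ possible outputs. Each output is $\epsilon$-close to at most one of these cones. Success with probability $1/2$ therefore requires $b\ge cN-1$. $\square$

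## 4. Discussion

For halfspaces through the mean of a logconcave distribution, the accuracy alone bounds the effective dimension of their intersection. The position of the apex enters through two properties of the normals: their convex hull has bounded width (6), and it stays away from the origin (7). Together these rule out the sharp thresholds that general convex sets can have.

Two quantitative questions are left open here. The first is whether cones at the mean have boundary measure at most an absolute constant, however small their mass, as they do for Gaussians. The second is whether the running time in Theorem 1 can be reduced to $n^{\mathrm{poly}(1/\epsilon)}$.
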